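# Recovering the index of a heterogeneous treatment effect under bounded hidden bias: identification and minimax rates with unbounded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** The theory of single-index treatment effects, $\tau(x)=g(\gamma^Tx)$, assumes that all confounders are measured. We show that with unbounded covariates, inference on $\gamma$ needs only a bound $B$ on the hidden bias. Under full support, $\gamma$ is point identified when the range of $g$ is longer than $4B$, and the constant 4 is sharp. We then find optimal rates under sub-Gaussian errors. Take standard Gaussian covariates of dimension $n^{o(1)}$, overlapping or logistic assignment, a regular multi-index baseline and a polynomial link of degree $k$. The minimax squared angular error is then asymptotic to an explicit constant times $B^2(\log n)^{-k}$, and one estimator attains this constant without knowing $B$, the link or the propensity score. For covariates with polynomial tails in fixed dimension, with overlap, an affine baseline and a monotone link of polynomial growth, the minimax rate is a power of $n$. Its exponent has three phases and can exceed $1/2$. Finally, for Gaussian covariates of polynomially growing dimension and polynomial links, statistical query algorithms lose a factor $\sqrt{\log n}$. A spectral method matches this bound for odd $k\ge3$, given overlap and a Lipschitz baseline.

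**KEY WORDS**: Heterogeneous treatment effect, Minimax risk, Sensitivity analysis, Single-index model, Unmeasured confounding

## 1 Introduction

An observational study is often asked to say who benefits most from a treatment. A single-index model gives an interpretable answer: the conditional average treatment effect (CATE) is an unknown function of one score $\gamma^TX$. The usual objection is that unmeasured confounding may have produced the score. This article asks when that objection can be met, and at what statistical price.

In the semiparametric literature, Song et al. (2017) and Liang and Yu (2022) studied index models for effect modification. Yu et al. (2025) combined doubly robust pseudo-outcomes with a Hermite sieve so as to admit unbounded links and supports. Minimax rates for a nonparametric CATE were obtained by Kennedy et al. (2024) and Liu and Neykov (2026). All of this work excludes unmeasured confounding.

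In the sensitivity literature, confounding is allowed but bounded (Robins, 1999; Rosenbaum, 2002; Tan, 2006). Kallus et al. (2019), Yadlowsky et al. (2022) and Oprescu et al. (2023) estimate the resulting intervals for the CATE; see also Jung and Kang (2026). These intervals do not shrink to points. Hsu et al. (2013) showed that subgroups with large effects are less sensitive to bias.

The closest ideas to ours concern identification from tails. Chamberlain (1986) and Heckman (1990) remove selection bias in regions where selection is almost certain, whereas our results hold even for a constant propensity score. Manski and Tamer (2002) showed that unbounded regressors can turn interval restrictions into point identification, and Theorem 1 applies that principle. Howard and Pimentel (2021) and Ma et al. (2024) use the tails of the outcome to overcome bounded selection bias. The latter obtain logarithmic rates in Gaussian location problems.

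Yu et al. (2025) treat unboundedness as a difficulty to be accommodated. We show that it can replace their main causal assumption, as far as the index is concerned. The identification argument is short. The main results concern estimation, and to our knowledge they have no counterpart in the work above.

- For light-tailed covariates, we give confidence sets whose radius is bounded above and below by one modulus of continuity of the link.
- For Gaussian covariates of dimension $n^{o(1)}$ and polynomial links, we find the exact minimax constant. Not knowing the strength of confounding costs nothing.
- For polynomial tails, monotone links and an affine baseline, we find the exact minimax exponent, attained by linear programming.
- In high dimension, we prove a gap between the minimax rate and the rate available to statistical query algorithms.

Section 2 sets out the model and the estimators. Section 3 states the theorems, and Section 4 evaluates them in a familiar design. Section 5 discusses limitations. The Appendix contains all proofs.

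## 2 Estimation of the index under hidden bias

### 2.1 Notation, data structure and target estimand

Let $D\in\{0,1\}$ be the treatment, $X\in\mathbb R^p$ the covariates with $p\ge2$, and $Y(0),Y(1)$ the potential outcomes. Put
$$e(x)=P(D=1\mid X=x),\qquad \mu_d(x)=E[Y(d)\mid X=x],\qquad \tau=\mu_1-\mu_0 .$$
Only conditional means are assumed to exist. The observable regressions are $m_d(x)=E[Y\mid X=x,D=d]$, and their contrast is $m=m_1-m_0$.

The target is the direction of effect modification. The loss is the angle $\angle(\gamma_1,\gamma_2)=\arccos|\gamma_1^T\gamma_2|$ between unit vectors. We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}g=\sup g-\inf g$. Constants $c,C$ do not depend on $n$ or on a growing $p$.

### 2.2 Assumptions

**Assumption 1** (Consistency). We observe $n$ independent copies of $(X,D,Y)$, where $Y=Y(D)$.

**Assumption 2** (Bounded hidden bias). For $d=0,1$, the function
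$$b_d(x)=E[Y(d)\mid X=x,D=1]-E[Y(d)\mid X=x,D=0]$$
satisfies $|b_d|\le B<\infty$.

**Assumption 3** (Positivity). $0<e(X)<1$ almost surely.

**Assumption 4** (Single index). $\tau(x)=g(\gamma^Tx)$, with $g$ continuous and $|\gamma|=1$.

These assumptions are in force throughout. They give
$$m_1=\mu_1+(1-e)b_1,\qquad m_0=\mu_0-eb_0,\qquad |m-\tau|\le B. \tag{2.1}$$

**Remark 1.** Unconfoundedness implies $B=0$. We impose no smoothness on $b_d$ or $e$. In the model of Tan (2006), the conditional laws of $Y(d)$ in the two arms have a density ratio in $[1/\Lambda,\Lambda]$. If also $\operatorname{Var}(Y\mid X,D)\le\sigma^2$, the Cauchy–Schwarz inequality gives Assumption 2 with $B=\sigma(\Lambda-1)/\sqrt\Lambda$.

### 2.3 Estimation procedures

**The stratum estimators.** Fix an integer $q\le p$. Put $H=\exp(\sqrt{\log n})$ and $\eta_n=H^{-1/3}$. A *stratum* is an intersection of at most $2q+2$ slabs $\{x:a\le w^Tx\le a'\}$. It is *occupied* if it contains at least $pH$ units from each arm.

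A *candidate* consists of a unit vector $\gamma_1$, a $q\times p$ matrix $A_1$ with orthonormal rows, and $H$-Lipschitz functions $g_1$ and $h_1$. Its residuals are
$$Y_i-h_1(A_1X_i)-D_i\,g_1(\gamma_1^TX_i).$$
Its *discrepancy* is the largest absolute difference between the treated and control mean residuals over occupied strata, or zero if there are none.

Let $S(\gamma_1)$ be the infimum of the discrepancy over $(g_1,h_1,A_1)$. It measures how much hidden bias is needed to reconcile $\gamma_1$ with the data. Define
$$\mathcal C(B)=\{\gamma_1:S(\gamma_1)\le B+\eta_n\},\qquad \widetilde\gamma\in\arg\min S .$$
To reach the optimal constant, we take a weighted centre of the plausible directions:
$$\widehat\gamma\in\arg\min_{|a|=1}\ \sup_{\gamma_1\in\mathcal N}\frac{\angle(a,\gamma_1)}{S(\gamma_1)+\eta_n},\qquad \mathcal N=\{\gamma_1:S(\gamma_1)\le\log\log n\}. \tag{2.2}$$

**The linear programming estimator.** Find an affine $\widehat\mu$ with $|Y_i-\widehat\mu(X_i)|\le\log n$ for all controls. Put $Z_i=Y_i-\widehat\mu(X_i)$ for treated units. Find $a$ with
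$$a^T(X_i-X_j)\ge1\quad\text{for all treated pairs with } Z_i-Z_j>(\log n)^4, \tag{2.3}$$
and set $\widehat\gamma_{\rm LP}=a/|a|$. This uses the pairwise comparisons of Han (1987), but only those too large for bias or noise to reverse.

**The spectral estimator.** Given $\kappa>0$, let $y$ be the largest treated outcome among the first $\lceil n^\kappa\rceil$ units. Retain each later treated unit independently with probability $\exp(-|Y_i-y|)$. Let $\widehat\gamma_{\rm SP}$ be a unit eigenvector for the smallest eigenvalue of the sample covariance of the retained covariates. This is a one-slice relative of the method of Cook and Weisberg (1991).

Whenever a definition is vacuous or infeasible, the estimator is arbitrary. None of the point estimators uses $B$ or a propensity model.

## 3 Asymptotic properties

### 3.1 Identification

**Theorem 1.**

(a) *Let $X$ have support $\mathbb R^p$. If laws with parameters $(\gamma,g,B)$ and $(\gamma_1,g_1,B_1)$ give the same observed law and $\gamma_1\ne\pm\gamma$, then*
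$$\operatorname{osc}g+\operatorname{osc}g_1\le2(B+B_1).$$
*Thus $\pm\gamma$ is identified at bias level $B$ if $\operatorname{osc}g>4B$, and without knowledge of $B$ if $g$ is unbounded. Conversely, if $\operatorname{osc}g<4B$, some law with parameters $(\gamma,g,B)$ is reproduced at the same bias level by every direction, each with a nonconstant link.*

(b) *Let the support be $\mathbb R^{p_1}\times\mathcal S$, where $1\le p_1<p$ and $\mathcal S$ is compact and lies in no affine hyperplane. Let the first block of $\gamma$ be nonzero and $g$ be nondecreasing. Then $\pm\gamma$ is identified against all finite bias levels if and only if $\sup_u\{g(u+1)-g(u)\}=\infty$.*

**Remark 2.** Part (b) allows all but one of the covariates to be binary. If links are required to be nondecreasing in (a), then $\operatorname{osc}g>4B$ also identifies the sign, because $g(u)-g_1(-u)$ cannot stay in $[-2B,2B]$. An ordering of individuals by expected benefit is then identified, and so is an optimal way to treat a given fraction of them.

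### 3.2 Light-tailed covariates

The law and the dimension may now depend on $n$. The constants $B,\sigma>0$, $L$ and $q$ are fixed, except that upper bounds also allow $B=0$ unless stated otherwise.

- **C1.** The error $\epsilon=Y-m_D(X)$ satisfies $E[\exp(t\epsilon)\mid X,D]\le\exp(\sigma^2t^2/2)$ for all $t$.
- **C2.** $\mu_0(x)=h(Ax)$ for an unknown $q\times p$ matrix $A$ with orthonormal rows. For every $R$, both $g$ and $h$ are $L(1+R)^L$-Lipschitz on the centred ball of radius $R$.
- **C3.** $P\{|w^TX|>(\log n)^L\}\le n^{-2}$ for every unit vector $w$.
- **C4.** There is $T_n\ge(\log n)^{1/L}$ such that, for $d=0,1$, all $|x_0|\le T_n$ and all orthonormal $w_1,\dots,w_l$ with $l\le2q+2$,
$$P\Big\{\max_j|w_j^T(X-x_0)|\le H^{-2},\ D=d\Big\}\ge4pH/n .$$

We call $T_n$ an *inner horizon*. A sequence $\overline T_n\to\infty$ is an *outer horizon* if $nP(|\Pi X|>\overline T_n)\to0$, uniformly over orthogonal projections $\Pi$ of any fixed rank.

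**Remark 3.** For fixed $p$ one may take $q=p$, so the baseline is fully nonparametric.

Let $X\sim N(0,I_p)$ with $p\le n^{1-c}$. Let $e$ be bounded away from 0 and 1, or be logistic with a bounded coefficient vector. For $|x_0|\le\sqrt{2\log n}$, the probability in C4 is at least $n^{-o(1)}\exp(-|x_0|^2/2)$. Hence we may take
$$T_n=(1-o(1))\sqrt{2\log(n/p)},\qquad \overline T_n=\sqrt{2\log n}+1 .$$
Similarly, take fixed $p$, a propensity bounded away from 0 and 1, and a positive continuous density with $\log f(x)\sim-|x|^a$. Then both horizons are $(1+o(1))(\log n)^{1/a}$.

The link enters through a trigonometric modulus of continuity, of the kind used in polynomial approximation:
$$\omega(g,T,\theta)=\sup\{|g(T\cos\phi)-g(T\cos\phi')|:\ \phi,\phi'\in[0,\pi],\ |\phi-\phi'|\le2\theta\},$$
$$\Theta(g,T,B)=\max\{\theta\in[0,\pi/2]:\ \omega(g,T,\theta)\le4B\}.$$

**Theorem 2.**

(a) *Under C1–C3, $\gamma\in\mathcal C(B)$ with probability $1-O(1/n)$. Under C1–C4, with probability $1-O(1/n)$, the estimator $\widetilde\gamma$ and every point of $\mathcal C(B)$ lie within angle $\Theta(g,T_n,B+2\eta_n)$ of $\gamma$.*

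(b) *Fix $g$ as in C2 and covariate laws with outer horizon $\overline T_n$. There are two sequences of laws with $e\equiv1/2$, satisfying C1 and C2 with a possibly larger $L$, with these properties: the first has link $g$; their indices are at angle $\Theta(g,\overline T_n+1,B)$; and the total variation distance between their samples tends to zero.*

Under the first sequence, any uniformly valid confidence set must therefore contain the second index with asymptotically at least its nominal probability. For a globally Lipschitz link with $\operatorname{osc}g>4B>0$, one has $\Theta\asymp1/T$. Links that grow faster give faster rates.

For a polynomial link of degree $k\ge1$ with leading coefficient $c_k$, define
$$K(T)=|c_k|\sqrt k\,(1-1/k)^{(k-1)/2}\,T^k,\qquad 0^0=1 .$$

**Theorem 3.** *Fix such a polynomial $g$.*

(a) *For $B>0$, uniformly over laws with link $g$ that satisfy C1–C4,*
$$E\angle(\widehat\gamma,\gamma)^2\le(1+o(1))\,\frac{2(p-1)}p\,\frac{B^2}{K(T_n)^2}.$$

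(b) *For $B>0$ and covariate laws with outer horizon $\overline T_n$, every estimator has maximal risk under C1–C2 of at least*
$$(1-o(1))\,\frac{2(p-1)}p\,\frac{B^2}{K(\overline T_n)^2}.$$
*This holds even if $g$, $B$, the covariate law and $e\equiv1/2$ are known.*

(c) *Let $p$ be fixed and $\check\gamma$ be any estimator. Put $\widehat\gamma^*=\check\gamma$ if $S(\check\gamma)\le2\eta_n$, and $\widehat\gamma^*=\widehat\gamma$ otherwise. Then (a) holds for $\widehat\gamma^*$. If $B=0$, C1–C3 hold and $\angle(\check\gamma,\gamma)=O_P(n^{-c})$ for some $c>0$, then $P(\widehat\gamma^*=\check\gamma)\to1$.*

For the Gaussian designs of Remark 3 with $p=n^{o(1)}$, the two bounds agree. The minimax risk is then asymptotic to
$$\frac{2(p-1)}{p}\cdot\frac{B^2}{c_k^2\,k\,(1-1/k)^{k-1}(2\log n)^k}. \tag{3.1}$$
The first factor comes from Jung's (1901) inequality between radius and diameter. By (c), an estimator that is efficient without confounding can be made exactly minimax at every $B>0$ while keeping its limit law at $B=0$.

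### 3.3 Heavy-tailed covariates

- **C5.** The dimension $p$ is fixed, $\nu,k>0$ and $L\ge2$. The density of $X$ satisfies $L^{-1}\le f(x)(1+|x|)^{p+\nu}\le L$. Moreover $L^{-1}\le e\le1-L^{-1}$, and $\mu_0$ is affine. The link is nondecreasing and locally absolutely continuous, with $L^{-1}\le g'(u)|u|^{1-k}\le L$ for almost all $|u|\ge1$.

**Theorem 4.** *Let*
$$r=\begin{cases}\dfrac1{\nu+1},&0<k\le\dfrac\nu{\nu+1},\\[2mm] \dfrac{k(\nu+2)}{(\nu+1)(\nu+k)},&\dfrac\nu{\nu+1}\le k\le2,\\[2mm] \dfrac{2k}{2\nu+k},&k\ge2.\end{cases}$$
*Suppose $B>0$ and the class of laws satisfying C1 and C5 is nonempty. With suprema over this class, for every $\zeta>0$,*
$$\sup P\{\angle(\widehat\gamma_{\rm LP},\gamma)>n^{-r+\zeta}\}\to0,\qquad \liminf_n\ \inf_{\check\gamma}\ \sup P\{\angle(\check\gamma,\gamma)>n^{-r-\zeta}\}\ge\tfrac12 .$$

The estimator uses neither $k$ nor $\nu$. For $k\ge2$, it converges faster than $n^{-1/2}$ by a power of $n$ when $3k>2\nu$, however large the fixed bias is.

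### 3.4 High-dimensional covariates

A *statistical query algorithm* (Kearns, 1998) adaptively submits functions of one observation with values in $[-1,1]$. An oracle returns each expectation up to a stated tolerance.

**Theorem 5.** *Let $X\sim N(0,I_p)$ with $n^\kappa\le p\le n^{1-2\kappa}$, where $0<\kappa<1/3$. Assume C1 and $e\ge1/L$ with $L\ge2$. Let $\mu_0$ be $L$-Lipschitz with $|E\mu_0(X)|\le L$, and let $g$ be a fixed polynomial of degree $k\ge1$.*

(a) *If $k\ge3$ is odd, then $\angle(\widehat\gamma_{\rm SP},\gamma)=O_P\{(\log n)^{-(k-1)/2}\}$.*

(b) *If $B>0$, there is $c_0>0$ with the following property. For every algorithm making at most $\exp(c_0\sqrt p)$ queries of tolerance $1/n$, there are such a law, with $\mu_0=0$ and $e\equiv1/2$, and a valid oracle, for which its error is at least $c_0(\log n)^{-(k-1)/2}$ with probability tending to one.*

On the laws in (b), Theorem 3 gives the rate $(\log n)^{-k/2}$. In particular, for a linear link the index can be estimated consistently, but not by these algorithms.

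## 4 The simulation design of Yu et al. revisited

This section evaluates the theorems analytically and reports no numerical experiment. The first design of Yu et al. (2025) has three standard normal covariates, logistic assignment, a linear baseline, and link $u$ or $2u^3-1$. It satisfies C1–C4, and still does after any bounded hidden bias is added.

Least squares on doubly robust pseudo-outcomes does not survive this change. With the observable nuisance functions correctly specified, the pseudo-outcome has conditional mean $m$. Rotate coordinates so that the linear effect is $\tau(x)=x_1$, and take $b_0=b_1=B\tanh x_2$. The best approximation to $m$ by a function of $x_1$ is $x_1$. The single-index function $x_1+B\,E(X_2\tanh X_2)\,x_2$ fits strictly better, so the true direction does not minimize the population criterion.

In contrast, (3.1) gives the worst-case root mean squared error of $\widehat\gamma$ for the two links:
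$$\frac{2B}{\sqrt3\,(2\log n)^{1/2}}\qquad\text{and}\qquad\frac{B}{2\,(2\log n)^{3/2}} .$$
With multivariate $t_4$ covariates and strict overlap, Theorem 4 gives $n^{-6/25+o(1)}$ and $n^{-6/11+o(1)}$ instead.

## 5 Conclusion

With unbounded covariates and enough heterogeneity, bounded hidden bias cannot change the direction of a single-index effect. The accuracy with which the direction can be recovered depends on how far the sample reaches and how steep the link is there.

The results have clear limits. They concern the index: the level of the link remains only partially identified. They rely on the index model and the bias bound holding in the tails, and they do not cover a fixed set of bounded covariates. Under light tails convergence is necessarily slow, and the stratum estimators are theoretical benchmarks rather than practical algorithms. Theorem 4 determines the exponent but not the subpolynomial factors. Theorem 5(b) applies only to statistical query algorithms. A natural next problem is the heavy-tailed exponent with a nonparametric baseline.

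## Appendix

**Lemma 1.**

(i) *Any covariate law, functions $e,\mu_0,\mu_1,b_0,b_1$ and conditionally centred error $\epsilon$ are realized by some law of potential outcomes.*

(ii) *A function $\tau_1$ is the CATE of a law with bias at most $B$ and a given observed law if and only if $|m-\tau_1|\le B$ almost surely.*

(iii) *Let finitely many functions $\tau_j$ differ pairwise by at most $2B$ on a set $\mathcal K$. There are laws with effects $\tau_j$, baselines $-\tau_j/2$, $e\equiv1/2$, $N(0,\sigma^2)$ errors and bias at most $B$, whose observed laws agree on $\{X\in\mathcal K\}$.*

*Proof.* For (i), put $Y(d)=\mu_d(X)+\{D-e(X)\}b_d(X)+\epsilon$.

Necessity in (ii) is (2.1). For sufficiency, keep the error and take $b_0=b_1=m-\tau_1$, $\mu_0=m_0+eb_0$ and $\mu_1=\mu_0+\tau_1$.

For (iii), let $m^*=(\max_j\tau_j+\min_j\tau_j)/2$. In the $j$th law take $b_0=b_1=(m^*-\tau_j)1_{\mathcal K}$. Then $m_1=m^*/2=-m_0$ on $\mathcal K$. ∎

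**Lemma 2.** *Let $\angle(\gamma_1,\gamma_2)=\theta$. The largest oscillation of $g(\gamma_1^Tx)$ over a section $\{|x|\le T,\ \gamma_2^Tx=z\}$ is $\omega(g,T,\theta)$. Hence, if $|g(\gamma_1^Tx)-g_2(\gamma_2^Tx)|\le s$ for all $|x|\le T$, then $\omega(g,T,\theta)\le2s$.*

*Proof.* Assume $\gamma_1^T\gamma_2\ge0$ and write $z=T\cos\psi$ with $\psi\in[0,\pi]$. On the section, $\gamma_1^Tx$ fills the interval with endpoints
$$z\cos\theta\pm\sin\theta\sqrt{T^2-z^2}=T\cos(\psi\mp\theta). \tag{A.1}$$
The values of $\arccos(\cdot/T)$ on this interval differ by at most $2\theta$. Conversely, any two points of $[0,\pi]$ within $2\theta$ of each other lie in some $[\psi-\theta,\psi+\theta]\subset[0,\pi]$. ∎

**Lemma 3.** *With probability $1-O(1/n)$, the following hold.*

(i) *Under C1–C3, there is a candidate with direction $\gamma$ and discrepancy at most $B+\eta_n$, whose link equals $g$ on $[-R_n,R_n]$. Here $R_n=\sqrt q(\log n)^L+1$.*

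(ii) *Under C4, any two candidates with discrepancies $s_1,s_2$ satisfy*
$$|g_1(\gamma_1^Tx)-g_2(\gamma_2^Tx)|\le s_1+s_2+C/H\qquad\text{for all }|x|\le T_n .$$

*Proof.* Half-spaces have VC dimension $p+1$. The strata therefore cut out at most $\exp(C\ell)$ subsets of any $2n$ points, where $\ell=p\log n$.

(i) Compose $g$ and $h$ with the projections onto the balls of radius $R_n$. The resulting functions are $H$-Lipschitz for large $n$. By C3, they agree with $g$ and $h$ at all sample points with probability at least $1-(q+1)/n$. By (2.1), the residuals are then
$$D_i(1-e_i)b_1(X_i)-(1-D_i)e_ib_0(X_i)+\epsilon_i,\qquad e_i=e(X_i).$$
Put $\rho=\sqrt{\log n/H}$. Conditionally on covariates and treatments, C1 and a union bound show that the mean error in each arm of each occupied stratum is $O(\rho)$.

Now condition on the covariates only. Within a stratum consider the four sums
$$N_1=\sum D_i,\quad N_0=\sum(1-D_i),\quad \sum D_i(1-e_i),\quad \sum(1-D_i)e_i .$$
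Their means are $M_1=\sum e_i$, $M_0=\sum(1-e_i)$, $M$ and $M$, where $M=\sum e_i(1-e_i)$. By Bernstein's inequality, simultaneously over all strata, each sum is within $C(\sqrt{\ell\cdot\text{mean}}+\ell)$ of its mean.

In an occupied stratum this gives $M_d=N_d\{1+O(\rho)\}$. The bias terms thus contribute at most
$$B\left\{\frac{\sum D_i(1-e_i)}{N_1}+\frac{\sum(1-D_i)e_i}{N_0}\right\}\le B\left\{\frac M{M_1}+\frac M{M_0}+O(\rho)\right\}.$$
Concavity of $t(1-t)$ gives $M\le M_0M_1/(M_0+M_1)$. The discrepancy is therefore at most $B+O(\rho)\le B+\eta_n$.

(ii) We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of events with shatter coefficient $\mathbb S$,
$$P\Big\{\sup_Q\frac{P(Q)-P_n(Q)}{\sqrt{P(Q)}}>t\Big\}\le4\,\mathbb S(2n)\exp(-nt^2/4).$$
With $t=\sqrt{pH/n}$, it shows that all the strata in C4 are occupied.

Given two candidates and $x$, let $w_j$ be an orthonormal basis for the span of $\gamma_1$, $\gamma_2$ and the rows of $A_1,A_2$. On the corresponding stratum centred at $x$, all four fitted functions vary by at most $C/H$. The baselines cancel between the arms up to this error. The two residual contrasts therefore differ by $g_2(\gamma_2^Tx)-g_1(\gamma_1^Tx)+O(1/H)$. ∎

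Note that C3 and C4 force $T_n\le R_n$. The next lemma is the Euclidean expansion property of Grünbaum (1959). We include a proof.

**Lemma 4.** *Let $t_i\in\mathbb R^d$ and $r_i>0$ satisfy $|t_i-t_j|\le r_i+r_j$ for all $i,j$. Then some $a$ satisfies $|a-t_i|\le\sqrt{2d/(d+1)}\,r_i$ for all $i$.*

*Proof.* By Helly's theorem it suffices to treat $d+1$ points. Let $a$ minimize $\max_i|a-t_i|/r_i$, with minimum $J$. Optimality makes $a$ a convex combination $\sum\lambda_it_i$ of the points attaining the maximum. Then
$$2J^2\sum\lambda_ir_i^2=\sum_{i\ne j}\lambda_i\lambda_j|t_i-t_j|^2\le2\sum\lambda_ir_i^2+2\Big(\sum\lambda_ir_i\Big)^2-4\sum\lambda_i^2r_i^2 .$$
Now use $\sum\lambda_i^2r_i^2\ge(\sum\lambda_ir_i)^2/(d+1)$, followed by $(\sum\lambda_ir_i)^2\le\sum\lambda_ir_i^2$. ∎

### Proof of Theorem 1

By (2.1) and continuity, two observationally equivalent laws satisfy
$$|g(\gamma^Tx)-g_1(\gamma_1^Tx)|\le B+B_1\quad\text{on the support.} \tag{A.2}$$

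(a) The pair $(\gamma^Tx,\gamma_1^Tx)$ ranges over $\mathbb R^2$. Hence $\sup g-\inf g_1$ and $\sup g_1-\inf g$ are both at most $B+B_1$. Add these inequalities.

For the converse, let $\bar g$ be the midrange of $g$ and take $b_0=b_1=(\bar g-\tau)/2$. Both $|b_d|$ and $|m-\bar g|$ are at most $\operatorname{osc}g/4<B$. By Lemma 1(ii), the effect $\bar g+t\tanh(\gamma_1^Tx)$ is compatible for small $t>0$ and every $\gamma_1$.

(b) Write $\gamma=(\alpha,\beta)$, and let $\gamma_1=(\alpha_1,\beta_1)\ne\pm\gamma$ be compatible. We find $z=(z_1,s-s')$ with $s,s'\in\mathcal S$, $\gamma_1^Tz=0$ and $\gamma^Tz\ne0$.

If $\alpha$ is not a multiple of $\alpha_1$, take $s=s'$ and $z_1$ orthogonal to $\alpha_1$ but not to $\alpha$. Otherwise $\alpha=\lambda\alpha_1$ and $\beta\ne\lambda\beta_1$. Choose $s,s'$ with $(\beta-\lambda\beta_1)^T(s-s')\ne0$, and then solve $\gamma_1^Tz=0$ for $z_1$.

Apply (A.2) at $x=(x_1,s')$ and $x+z$, with $x_1$ arbitrary. This bounds $|g(u+\gamma^Tz)-g(u)|$ uniformly in $u$. By monotonicity, the unit increments of $g$ are bounded.

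Conversely, suppose they are bounded. For any $t\ne0$, the function $g(\{\gamma+(0,t)\}^Tx)-g(\gamma^Tx)$ is bounded on the support. Lemma 1(ii) makes this different direction compatible at some finite bias level. ∎

### Proof of Theorem 2

(a) Lemma 3(i) gives $S(\gamma)\le B+\eta_n$, so $\mathcal C(B)$ contains both $\gamma$ and $\widetilde\gamma$. Any $\gamma_1\in\mathcal C(B)$ has a candidate with discrepancy at most $B+\eta_n+1/H$. Lemmas 3(ii) and 2 then give $\omega(g,T_n,\angle(\gamma,\gamma_1))\le4(B+2\eta_n)$.

(b) Put $T=\overline T_n+1$ and $\theta=\Theta(g,T,B)$, and choose $\gamma_1$ with $\gamma^T\gamma_1=\cos\theta$. If $\operatorname{osc}g\le4B$, let $g_1$ be the constant midrange of $g$.

Otherwise two fixed arguments have $g$-values more than $4B$ apart, so $\theta=O(1/T)$. For $|z|\le\overline T_n$, let $g_1(z)$ be the midrange of $g$ over the interval (A.1), and extend $g_1$ by constants. The endpoints in (A.1) are $z+O(1)$, and their derivatives are at most $1+\theta\sqrt T=O(1)$ in absolute value. So $g_1$ satisfies C2 with a constant independent of $n$.

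Let $\Pi$ project onto the span of $\gamma$ and $\gamma_1$. By Lemma 2, the two effects differ by at most $2B$ on $\mathcal K=\{|\Pi x|\le\overline T_n\}$. The whole sample lies in $\mathcal K$ with probability tending to one. Apply Lemma 1(iii). ∎

### Proof of Theorem 3

(a) Write $T=T_n$, $B_n=\log\log n$ and $G(\phi)=g(T\cos\phi)$. Then $G/T^k\to c_k\cos^k\phi$ in $C^1[0,\pi]$. The derivative of the limit has largest absolute value $K(1)$, attained at an interior point $\phi_*$. In particular, $\omega(g,T,\theta)\ge cT^k\theta$ on $[0,\pi/2]$.

Work on the event of Lemma 3, where $\gamma\in\mathcal N$. Put $s(\gamma_1)=S(\gamma_1)+\eta_n$. We claim that, uniformly over $\gamma_1,\gamma_2\in\mathcal N$,
$$K(T)\,\angle(\gamma_1,\gamma_2)\le(1+o(1))\{s(\gamma_1)+s(\gamma_2)\}. \tag{A.3}$$

Choose candidates within $1/H$ of the infima, with signs such that $\gamma_j^T\gamma\ge0$. By Lemma 3, $|g_1(\gamma_1^Tx)-g(\gamma^Tx)|\le3B_n$ for $|x|\le T$. Lemma 2 then gives $\angle(\gamma_1,\gamma)\le CB_n/T^k=o(1)$. Taking $x=u\gamma_1$ yields
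$$|g_1(u)-g(u)|\le3B_n+CT^k\angle(\gamma_1,\gamma)^2\le4B_n,\qquad |u|\le T .$$

Let $\theta=\angle(\gamma_1,\gamma_2)>0$ and $s=s(\gamma_1)+s(\gamma_2)\le3B_n$. Lemmas 3(ii) and 2, applied to the two candidates, give $\omega(g_1,T,\theta)\le2s$. Put $\lambda=(B_n/T^k)^{1/2}\to0$, and cover $[\phi_*,\phi_*+\lambda]$ by intervals of length $2\theta$. This gives
$$(1-o(1))K(T)\lambda\le|G(\phi_*+\lambda)-G(\phi_*)|\le2s\Big(\frac\lambda{2\theta}+1\Big)+8B_n .$$
Since $B_n=o(K(T)\lambda)$, (A.3) follows.

Up to sign, $\mathcal N$ lies in a cap of radius $o(1)$ about $\gamma$. On such a cap, projection onto $\gamma^\perp$ converts angles into Euclidean distances up to a factor $1+o(1)$, uniformly in $p$. Apply Lemma 4 with $d=p-1$ and radii $(1+o(1))s(\gamma_1)/K(T)$. The resulting point is within $o(1)$ of the origin, so it lifts to the sphere.

The minimum in (2.2) is therefore at most $(1+o(1))\sqrt{2(p-1)/p}\,/K(T)$. Taking $\gamma_1=\gamma$ in (2.2), where $s(\gamma)\le B+2\eta_n$, bounds $\angle(\widehat\gamma,\gamma)$ as required. The exceptional event contributes $O(1/n)=o(T^{-2k})$ to the risk.

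(b) Fix an integer $l_0$ and $\zeta\in(0,1)$. Put $l=\min(l_0,p-1)$ and $T=\overline T_n$. Fix a unit vector $\gamma_*$. Let $t_0,\dots,t_l\in\gamma_*^\perp$ form a centred regular simplex with edge $\delta=2B(1-\zeta)/K(T)$, and put $\gamma_j=\sqrt{1-|t_j|^2}\,\gamma_*+t_j$.

Let $\Pi$ project onto the span of the $\gamma_j$, and write $\Pi x=u\gamma_*+v$ with $v\perp\gamma_*$. On $\mathcal K=\{|\Pi x|\le T\}$, the mean value theorem gives
$$|g(\gamma_i^Tx)-g(\gamma_j^Tx)|\le\delta|v|\{k|c_k||u|^{k-1}+o(T^{k-1})\}\le(1+o(1))\,\delta K(T)\le2B .$$
Lemma 1(iii) supplies $l+1$ laws satisfying C1–C2 whose samples agree on an event of probability $1-o(1)$.

Any point of $\gamma_*^\perp$ has average squared distance to the $t_j$ of at least $\delta^2l/\{2(l+1)\}$. For a unit vector $a$ with $a^T\gamma_*\ge0$ and projection $a_\perp$ onto $\gamma_*^\perp$, we have $\angle(a,\gamma_j)\ge\min(|a_\perp-t_j|,1/2)$. The average risk is therefore at least
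$$(1-o(1))\,\frac{2l}{l+1}\,\frac{(1-\zeta)^2B^2}{K(T)^2}.$$
Let $\zeta\to0$ and $l_0\to\infty$.

(c) If $\check\gamma$ is accepted, (A.3) gives $\angle(\check\gamma,\gamma)\le(1+o(1))B/K(T_n)$ for $B>0$. This suffices because $2(p-1)/p\ge1$. If $B=0$, use the functions of Lemma 3(i) with direction $\pm\check\gamma$. With probability tending to one,
$$S(\check\gamma)\le\eta_n+H\angle(\check\gamma,\gamma)\max_i|X_i|\le2\eta_n .\qquad ∎$$

### Proof of Theorem 4

Let $\mathcal P$ be the polygon of pairs $(a,b)$ satisfying
$$0\le a\le b,\qquad(\nu+1)b-a\le1,\qquad\nu(a+b)+\ell(a,b)\le2,$$
where $\ell(a,b)=(k-1)a+b$. Its nonzero vertices are
$$\Big(0,\frac1{\nu+1}\Big),\qquad\Big(\frac1{\nu+k},\frac{\nu+k+1}{(\nu+1)(\nu+k)}\Big),\qquad\Big(\frac2{2\nu+k},\frac2{2\nu+k}\Big).$$
Comparing the values of $\ell$ at these vertices shows that $r=\max_{\mathcal P}\ell$. Below, $n^a$ is the size of a unit's index and $n^b$ is the size of its covariate vector.

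**Upper bound.** Each statement in this part holds with probability tending to one, uniformly over the class.

The true $\mu_0$ satisfies the constraints defining $\widehat\mu$. So $|\widehat\mu-\mu_0|\le2\log n$ on the convex hull of the controls. Put $R=n^{1/\nu}/\log n$. For each $w$ in a fixed $1/2$-net of the sphere, the ball of radius $R$ about $3Rw$ has probability at least $c(\log n)^\nu/n$, and so contains a control. The hull therefore contains the centred ball of radius $R$.

All sample points have norm at most $n^{1/\nu}\log n$. Since $\widehat\mu-\mu_0$ is affine, $|Z_i-\tau(X_i)|\le C(\log n)^3$ for all treated units. Every pair in (2.3) thus has $\gamma^T(X_i-X_j)>0$, and the programme is feasible.

Choose an interior point $(a,b)$ of $\mathcal P$ with $\ell(a,b)>r-\zeta/2$, and put $h=n^{-(k-1)a}(\log n)^5$. Write $X=U\gamma+V$ with $V\perp\gamma$. Fix $w_0$ in a finite $1/2$-net of the unit sphere of $\gamma^\perp$. We claim that there are treated units $i,j$ with
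$$U_i,U_j\in[n^a,2n^a],\quad h\le U_i-U_j\le3h,\quad|V_i|\le n^a,\quad|V_j-n^bw_0|\le n^b/10. \tag{A.4}$$

Place in $[n^a,2n^a]$ a collection of $M\asymp n^a/h$ disjoint blocks, each made of three cells of length $h$. A unit qualifies as $j$ in the first cell of a given block with probability $p_1\asymp hn^{-(\nu+1)b}$. It qualifies as $i$ in the third cell with probability $p_2\asymp hn^{-(\nu+1)a}$, which is larger.

Use only a Poisson$(n/2)$ number of units, so that the counts are independent. The expected number of successful blocks is at least a constant times $\min(M,\,Mnp_1,\,Mn^2p_1p_2)$. Up to logarithms, these three terms are
$$n^{ka},\qquad n^{1+a-(\nu+1)b},\qquad n^{2-\nu(a+b)-\ell(a,b)} .$$
All three exponents are positive, which proves the claim.

A pair satisfying (A.4) has $g(U_i)-g(U_j)\ge c(\log n)^5$, so it appears in (2.3). Write $\widehat\gamma_{\rm LP}=\gamma\cos\theta+w\sin\theta$, with $w\perp\gamma$ a unit vector and $\theta\in[0,\pi]$. Use the pair for the net point nearest to $w$. Its constraint reads
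$$(U_i-U_j)\cos\theta>w^T(V_j-V_i)\sin\theta\ge\tfrac12n^b\sin\theta .$$
Thus $\cos\theta>0$ and $\tan\theta\le6hn^{-b}\le n^{-r+\zeta}$.

**Lower bound.** The bias will conceal a rotation at most units, and a random link will conceal it at the others.

*Step 1: two priors.* Take any admissible $f$, $e\equiv1/2$, $\mu_0=b_0=0$ and $N(0,\sigma^2)$ errors. Let $u,v$ be the first two coordinates of $x$, and put $\langle u\rangle=\max(1,|u|)$ and $\delta=n^{-r-\zeta}$. Define
$$g_0(u)=\int_0^u\langle t\rangle^{k-1}dt,\qquad z_0(x)=g_0(u),\qquad z_1(x)=g_0(u+\delta v),\qquad\Delta=|z_1-z_0| .$$
Call $x$ *exposed* if $\Delta(x)>B/4$.

With $\lambda=(\log n)^{-2}$ and independent standard normal $\xi_{jl}$, let
$$F(z)=z+\lambda\sum_{j,l}\xi_{jl}\,(2^j-|z-l2^j|)_+ .$$
The sum runs over integers with $1\le2^j\le n^{C_0}$ and $|l2^j|\le n^{C_0}$, for a large constant $C_0$. With probability tending to one, $\sup|F'-1|\le C(\log n)^{-1/2}$. Conditioning on this event changes the mixtures below by $o(1)$ in total variation.

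Under hypothesis $d\in\{0,1\}$, let the effect be $F(z_d(x))$. On the event above, both links satisfy C5. The two directions are at angle $\arctan\delta$.

Under hypothesis 0 take $b_1=0$. Under hypothesis 1 take $b_1=2\{F(z_0)-F(z_1)\}$ at unexposed points and $b_1=0$ elsewhere. On the same event, $|b_1|\le B$. The treated mean under hypothesis 1 is $F(z_1)$ at exposed points and $F(z_0)$ at all others.

*Step 2: exposed units are isolated.* Let $s_i=\min_{j\ne i}|z_0(X_i)-z_0(X_j)|$. We show that
$$\rho^2:=\sum_{i\text{ exposed}}\{\Delta(X_i)/(\lambda s_i)\}^2\to_P0. \tag{A.5}$$

The density of $(u,v)$ is at most $C(1+|u|+|v|)^{-2-\nu}$. Hence $P(\delta|v|>\langle u\rangle/2)\le C\delta^{\nu+1}=o(1/n)$. We may therefore restrict the sum to points with $\delta|v|\le\langle u\rangle/2$ and $|x|\le n^{1/\nu}\log n$. At such points,
$$\Delta\le C\delta|v|\langle u\rangle^{k-1},\qquad P(s_i\le t\mid X_i=x)\le n^{1+o(1)}\,t\,\langle u\rangle^{-\nu-k}\quad\text{for all }t>0 .$$
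For $t\le c\langle u\rangle^k$, the second bound follows from the density of $z_0(X)$. For larger $t$, its right side exceeds one once $n^{o(1)}$ is a suitable power of $\log n$. Integration gives
$$E\big[\min\{1,\Delta^2/(\lambda s_i)^2\}\mid X_i=x\big]\le\min\{1,\ n^{1+o(1)}\delta|v|\langle u\rangle^{-\nu-1}\}.$$

Split the region into $O(\log^2n)$ dyadic blocks, on which $\langle u\rangle\asymp n^a$ and $\max(\langle u\rangle,|v|)\asymp n^b$ with $0\le a\le b$. Each block has probability $O(n^{a-(\nu+1)b})$. Its expected contribution to the sum, with terms truncated at one, is at most
$$n^{o(1)}\min\{n^{1+a-(\nu+1)b},\ n^{2-\nu(a+b)-r-\zeta}\}. \tag{A.6}$$

For large $n$, a block contains exposed points only if $\ell(a,b)\ge r+\zeta/2$. Put $t=(r+\zeta/4)/\ell(a,b)$, which is bounded away from one. The point $(ta,tb)$ has objective greater than $r$, so it lies outside $\mathcal P$. Therefore either $(\nu+1)b-a>1/t$, or $\nu(a+b)+r+\zeta/4>2$.

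In both cases (A.6) is at most $n^{-c}$. The truncated sum thus tends to zero in probability, which implies (A.5).

*Step 3: comparison of Gaussian laws.* Given the design, the treated outcomes under the unconditioned mixture $d$ are Gaussian, with covariance $\Sigma_d=\sigma^2I+Q_dQ_d^T$. The rows of $Q_d$ list the coefficients of the $\xi_{jl}$.

At unexposed units, the two means and the two rows agree. At an exposed unit, the means differ by $\Delta(X_i)$. The rows differ in norm by at most $C\lambda\sqrt{\log n}\,\Delta(X_i)\le\Delta(X_i)$.

When $\rho\le1$, every exposed unit has $s_i\ge B/(4\lambda)\ge4$. Choose $2^j\in(s_i/4,s_i/2]$, and take the tent of this scale centred nearest to $z_0(X_i)$. Its column in $Q_0$ is at least $\lambda s_i/8$ in row $i$ and is zero elsewhere. Hence $\Sigma_0$ dominates the diagonal matrix with entries $(\lambda s_i/8)^2$ at exposed units and $\sigma^2$ at the others.

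The standardized mean difference and $\|\Sigma_0^{-1/2}(Q_1-Q_0)\|_F$ are therefore at most $8\rho$. Since $\|\Sigma_0^{-1/2}Q_0\|_{\rm op}\le1$,
$$\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F\le16\rho+64\rho^2 .$$
The conditional Kullback–Leibler divergence tends to zero in probability. The design and the controls have the same law under both hypotheses, so the total variation distance between the mixtures tends to zero.

Every estimator thus errs by at least $\delta/3$ with probability at least $1/2-o(1)$ under some admissible law. Since $\zeta$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 5

Let $\varphi$ be the standard normal density.

(a) Since $k$ is odd, we may change the sign of $\gamma$ and assume $c_k>0$. Write $X=U\gamma+V$ with $V\perp\gamma$, and put $G(u)=g(u)+E\mu_0(u\gamma+V)$. The second term is $L$-Lipschitz.

A treated outcome equals $G(U)+\xi$. By Gaussian concentration, C1 and (2.1), $E[D\exp(2|\xi|)\mid U]\le C$.

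Put $t=\sqrt{2\kappa\log n}$. Since $e\ge1/L$, the largest treated index among the first $\lceil n^\kappa\rceil$ units is $(1+o_P(1))t$. Among those units, all terms other than $g(U)$ are $O_P(t)$. Thus $y=(1+o_P(1))c_kt^k$.

Condition on such a $y$. There is $u_0\sim t$ with $G(u_0)=y$. For odd $k$, the difference quotient of $u^k$ between $u$ and $u_0$ is comparable to $(|u|+|u_0|)^{k-1}$. So, with $\lambda=t^{k-1}$,
$$|G(u)-y|\ge c\lambda|u-u_0|\ \text{ for all }u,\qquad|G(u)-y|\le C\lambda|u-u_0|\ \text{ for }|u-u_0|\le1 .$$

Let $W=D\exp(-|Y-y|)$. Then $E[W\mid U]\asymp\exp(-|G(U)-y|)$, where the lower bound uses $e\ge1/L$ and Cauchy–Schwarz. Also $\varphi(u)\le\varphi(u_0)\exp(u_0|u-u_0|)$ and $u_0=o(\lambda)$. It follows that
$$EW\asymp\varphi(u_0)/\lambda=n^{-\kappa+o(1)} .$$
The law $Q$ of a retained unit likewise satisfies $E_Q(U-u_0)^2\le C\lambda^{-2}$. Cauchy–Schwarz given $U$ also yields $Q(V\in\mathcal A)\le C\,P(V\in\mathcal A)^{1/2}$ for every set $\mathcal A$.

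Hence there is $c_1>0$ such that every slab $\{|w^TV-a|\le c_1\}$, with $w\perp\gamma$ a unit vector, has $Q$-probability at most $1/4$. The retained sample has size $n^{1-\kappa+o(1)}\gg p\log n$. By the VC inequality, with probability tending to one, each such slab holds at most half of it.

The sample standard deviation of every $w^TV$ is then at least $c_1/\sqrt2$, while that of $U$ is $O_P(1/\lambda)$. The vector $\widehat\gamma_{\rm SP}=\gamma\cos\theta+w\sin\theta$ minimizes the sample standard deviation. By the triangle inequality,
$$|\sin\theta|\,c_1/\sqrt2\le2\,{\rm sd}(U)=O_P(1/\lambda).$$

(b) We adapt the hidden-direction moment matching of Diakonikolas et al. (2017). Choose a fixed $l$ with $p^{-(l+1)/4}\le n^{-3}$. Let $\gamma_*$ be a unit vector. Random selection gives a set $\mathcal W$ of at least $\exp(\sqrt p/5)$ unit vectors in $\gamma_*^\perp$, with pairwise inner products at most $p^{-1/4}$ in absolute value.

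Put $R=\sqrt{8\log n}$ and $\theta=\delta R^{1-k}$, with $\delta>0$ a small constant. For $w\in\mathcal W$, let $\gamma_w=\gamma_*\cos\theta+w\sin\theta$. Distinct $\gamma_w$ are at angle greater than $\theta$. With $u=\gamma_*^Tx$ and $v=w^Tx$, define
$$\psi(u,v)=g(\gamma_w^Tx)-g(u\cos\theta).$$
On $\mathcal K=\{|u|\le R,\ |v|\le R\}$ we have $|\psi|\le C\delta|v|$.

Controls always have $N(0,\sigma^2)$ outcomes. For treated units put $Z=Y-g(u\cos\theta)$. Let $s$ be a small multiple of $\sigma$, and let $f_1$ and $f_2$ be the $N(0,s^2)$ and $N(0,2s^2)$ densities. Under the reference law $P_0$, $Z$ has density $f_2$ independently of $X$.

Choose polynomials $\chi_j$ with $\int_{-1}^1v^i\chi_j(v)\,dv=1\{i=j\}$ for $0\le i,j\le l$. For a large constant $v_0>1$, put
$$a_j(u,z)=\int_{v_0<|v|\le R}v^j\{f_1(z-\psi)-f_2(z)\}\varphi(v)\,dv .$$
Let $P_w^*$ give $Z$ the conditional density
$$f(z\mid u,v)=\begin{cases}f_1(z-\psi),&(u,v)\in\mathcal K,\ |v|>v_0,\\ f_2(z)-\varphi(v)^{-1}\sum_{j=0}^la_j(u,z)\chi_j(v),&(u,v)\in\mathcal K,\ |v|\le1,\\ f_2(z),&\text{otherwise.}\end{cases}$$

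For small $\delta$, on $\mathcal K$,
$$f_1(z-\psi)/f_2(z)\le\sqrt2\exp\{\psi^2/(2s^2)\}\le\sqrt2\exp(v^2/8).$$
So $\sup|a_j|/f_2\to0$ as $v_0\to\infty$. Also $\int a_j\,dz=0$. Fix $v_0$ so large that the middle line is a density between $f_2/2$ and $3f_2/2$, with mean at most $B/4$ in absolute value. Then reduce $\delta$ until $C\delta v_0\le B/4$.

On $\mathcal K$, the conditional mean of $Z$ is now within $B/2$ of $\psi$, and C1 holds by the choice of $s$. Let $P_w$ agree with $P_w^*$ on $\mathcal K$ and use $f_1(z-\psi)$ elsewhere. By Lemma 1(i), $P_w$ is admissible with index $\gamma_w$. Its total variation distance from $P_w^*$ is at most $4n^{-4}$.

Put $\Lambda_w=dP_w^*/dP_0-1$. The ratio bound above gives $E_0\Lambda_w^2\le C$. For fixed $(u,z,D)$, the function $\Lambda_w$ is by construction orthogonal to all polynomials in $v$ of degree at most $l$. The normalized Hermite polynomials satisfy $E\,h_i(w^TX)h_j(w'^TX)=1\{i=j\}(w^Tw')^j$. Hence
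$$|E_0\Lambda_w\Lambda_{w'}|\le C|w^Tw'|^{l+1}\le Cn^{-3}\qquad(w\ne w').$$

Suppose a query has expectations under $P_w$ and $P_0$ that differ by more than $1/n$ for $M$ values of $w$. With suitable signs, Cauchy–Schwarz gives
$$\frac M{2n}\le\Big\|\sum\pm\Lambda_w\Big\|_{L^2(P_0)}\le(CM+CM^2n^{-3})^{1/2},$$
so $M\le Cn^2$.

Let the oracle report the $P_0$-expectation whenever that answer is valid. Fix the algorithm's internal randomness and take $c_0<1/5$. For all but a fraction $Cn^2\exp\{(c_0-1/5)\sqrt p\}=o(1)$ of $\mathcal W$, the algorithm receives the same answers and returns the same output. That output is within $\theta/2$ of at most one $\gamma_w$. Averaging over the randomness and reducing $c_0$ completes the proof. ∎

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

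Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32, 189–218.

Cook, R. D. and Weisberg, S. (1991). Comment on "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.* 86, 328–332.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Grünbaum, B. (1959). On some covering and intersection properties in Minkowski spaces. *Pacific J. Math.* 9, 487–494.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* 35, 303–316.

Heckman, J. (1990). Varieties of selection bias. *Amer. Econ. Rev.* 80, 313–318.

Howard, S. R. and Pimentel, S. D. (2021). The uniform general signed rank test and its design sensitivity. *Biometrika* 108, 381–396.

Hsu, J. Y., Small, D. S. and Rosenbaum, P. R. (2013). Effect modification and design sensitivity in observational studies. *J. Amer. Statist. Assoc.* 108, 135–148.

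Jung, H. (1901). Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.* 123, 241–257.

Jung, Y. and Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160.

Kallus, N., Mao, X. and Zhou, A. (2019). Interval estimation of individual-level causal effects under unobserved confounding. *AISTATS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 983–1006.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

Liang, M. and Yu, M. (2022). A semiparametric approach to model effect modification. *J. Amer. Statist. Assoc.* 117, 752–764.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

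Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica* 70, 519–546.

Oprescu, M., Dorn, J., Ghoummaid, M., Jesson, A., Kallus, N. and Shalit, U. (2023). B-Learner: quasi-oracle bounds on heterogeneous causal effects under hidden confounding. *ICML*.

Robins, J. M. (1999). Association, causation, and marginal structural models. *Synthese* 121, 151–179.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Song, R., Luo, S., Zeng, D., Zhang, H. H., Lu, W. and Li, Z. (2017). Semiparametric single-index model for estimating optimal individualized treatment strategy. *Electron. J. Stat.* 11, 364–384.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101, 1619–1637.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Ann. Statist.* 50, 2587–2615.

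Yu, J., Chang, W., Yu, P., Chen, L. and Wu, Y. (2025). Statistical inference of heterogeneous treatment effects using semiparametric single-index model. arXiv:2507.13594.
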